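\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{asum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{rema}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eref}{\epsilon_{\mathrm{ref}}}
\newcommand{\tmin}{t_{\min}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{Dynamic self-triggered control under bounded disturbances:\\
finite-time bounds on the excess number of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic self-triggered control (STC) based on hybrid Lyapunov functions
stabilizes nonlinear systems with a guaranteed minimum sampling interval.
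The existing theorems do not say how many of the samples are superfluous.
This paper gives a mechanism for which this number is bounded at every time,
also under persistent disturbances with a known bound $\bar w$. The mechanism
uses a Lyapunov certificate and exact state samples, but no model. For
$\bar w=0$, it retains the stability conclusion and the minimum sampling
interval of the theorem of Hertneck and Allg\"ower. For small $\bar w>0$, it
drives the Lyapunov function exponentially to a prescribed level, for instance
$\bar w$. Suppose also that the system has a linearization with quadratic
remainder and that the Lyapunov function has local quadratic bounds. For the
level $\bar w$, the number of samples up to time $t$ then exceeds a benchmark
by at most $O(\ln t+t/\ln(1/\bar w))$. The benchmark is given by the
worst-case sampling rates of any model-based event- or self-triggered schemes
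for the undisturbed system that achieve the required decay with uniform
constants and with bounded intervals above the same minimum. On a class of
scalar systems, no deterministic STC mechanism can improve either term. For the
Van der Pol example of Hertneck and Allg\"ower the benchmark is zero, so
$O(\ln t)$ samples suffice in the absence of disturbances.
\end{abstract}

\section{Introduction}
When a feedback loop shares a network with other users, each sample has a cost.
Event-triggered control (ETC) lowers this cost by monitoring the state and
transmitting only when needed. Self-triggered control (STC) avoids the
monitoring by scheduling each sample at the preceding one \cite{heemels}.

Motivated by dynamic ETC \cite{girard}, Hertneck and Allg\"ower \cite{source}
introduced dynamic STC for nonlinear systems. Their mechanism filters past
values of a Lyapunov function $V$ and selects the next interval with the hybrid
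Lyapunov bounds of \cite{carnevale,nesic,weakly}. Their main theorem gives
asymptotic stability on a level set of $V$ and a minimum interval $\tmin$. In
\cite{robust}, they added other filters, an exponentially decaying reference
for $V$, and guarantees under disturbances. For the number $N(t)$ of samples in
$[0,t]$, these theorems yield only $N(t)\le1+t/\tmin$, which periodic sampling
also achieves. Moreover, the intervals in \cite{source} are bounded by a
constant of the certificate, so $N(t)$ grows linearly however few samples the
plant needs.

For known linear systems, Gleizer, Madnani and Mazo \cite{gleizer} compute
policies with near-maximal average interval, among those that sample on a grid
and no later than a reference ETC scheme. Sampling rules have also been learned
with Gaussian processes \cite{hashimoto} and by reinforcement learning under a
run-time safety check \cite{haroon}. We are not aware of a result that compares
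the sample count of a model-free mechanism with that of the best model-based
scheme in finite time and under disturbances.

We strengthen \cite[Theorem~1]{source} by such a comparison. The proposed
mechanism keeps the conclusions of that theorem in the undisturbed case and is
practically stable in general (Theorem~\ref{th_stab}). Under a local regularity
assumption, and for $V$ required to settle at the level of the disturbance
bound $\bar w$, it satisfies
\[
N(t)\le\text{benchmark}(t)+C\Bigl(\ln(2+t)+\frac{t}{\ln(1/\bar w)}\Bigr)
\qquad\text{for all }t\ge0
\]
(Theorem~\ref{th_count}). The benchmark uses any sampling rates that can be
attained with the exact model and without disturbance, in the sense of
Definition~\ref{def_att}. The constant $C$ does not depend on $\bar w$. Both
error terms are necessary for deterministic STC on a scalar class of systems
(Theorem~\ref{th_low}).

The main difficulty is that the mechanism may choose only sampling instants.
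It cannot inject an input, so the data need not determine the linearization,
and they are corrupted by the nonlinearity and the disturbance. We show that a
number of certified short intervals, bounded in terms of the state dimension,
suffices to predict the effect of \emph{every} sampling sequence over a horizon
proportional to the logarithm of the signal-to-noise ratio.

Several ingredients are borrowed. The decaying reference is from
\cite{robust}. That arbitrarily long intervals can be offset by short ones is
the idea of \cite{reverse}. Steering towards data that raise a rank is used in
online experiment design \cite{waarde}, and our probing rule is a linear
analogue of the explore-or-exploit argument of \cite{kearns}. The lower bound
uses the adversary technique of information-based complexity \cite{traub}.

Section~\ref{sec_setup} describes the setup and the benchmark, and
Section~\ref{sec_pre} collects assumptions and preliminary results.
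Section~\ref{sec_main} presents the mechanism and the theorems. Examples follow
in Section~\ref{sec_ex}, and Section~\ref{sec_sum} concludes. The proofs are in
the Appendix.

\subsection*{Notation and definitions}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix
norm and $X^\dagger$ for the pseudoinverse. The classes $\mathcal K_\infty$ and
$\mathcal{KLL}$ and solutions on hybrid time domains are as in
\cite{carnevale}. We set $t/\infty=0$.

\section{Setup}\label{sec_setup}
A plant $\dot x_p=f_p(x_p,\hat u,w)$ is connected to a controller
$\dot x_c=f_c(x_c,\hat x_p)$, $u=g_c(x_c,x_p)$. Hats denote values held since
the last sampling instant. The disturbance $w$ is measurable and satisfies
$|w(t)|\le\bar w$ for a known $\bar w\ge0$. With $x=(x_p,x_c)\in\R^n$ and
$e=\hat x-x$, the loop is the hybrid system
\begin{equation}\label{eq_sys}
\begin{aligned}
&\dot x=f(x,e,w),\quad\dot e=-f(x,e,w),\quad\dot\tau=1,
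&&\tau\le\tau_{\max},\\
&e^+=0,\quad\tau^+=0,\quad\tau_{\max}^+=\Gamma(x,\eta,\zeta),\quad
(\eta,\zeta)^+=S(x,\eta,\zeta),&&\tau=\tau_{\max},
\end{aligned}
\end{equation}
where $f$ is continuous and unlisted variables stay constant. The scalar $\eta$
is a reference for the Lyapunov function. The memory $\zeta$ holds a clock and
normalized data. Like the timers, it is not required to converge.

We take $\tau(0,0)=\tau_{\max}(0,0)$, so the sampling instants are
$0=t_0<t_1<\dots$. Write $x_j=x(t_j)$, $h_j=t_{j+1}-t_j$ and
$N(t)=\#\{j:t_j\le t\}$. The stability notion is that of \cite{source}.

\begin{defi}\label{def_stab}
Let $\bar w=0$. The set $\{x=0,e=0,\eta=0\}$ is asymptotically stable with
region of attraction $\mathcal R$ if there is $\beta\in\mathcal{KLL}$ such that
every solution with $x(0,0)\in\mathcal R$ satisfies
$|(x,e,\eta)(t,j)|\le\beta(|(x,e,\eta)(0,0)|,t,j)$ on its domain.
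\end{defi}

The benchmark refers to the $(x,e)$-dynamics under arbitrary sampling
sequences and to a minimum interval $\tmin>0$ that is fixed below. If a
sequence ends with $t_j$, we set $t_{j+1}=\infty$.

\begin{defi}\label{def_att}
Let $\sigma\ge0$. A rate $r\ge0$ is $\sigma$-attainable if there is $K\ge1$
such that, for $w=0$ and each $x_0$ near the origin, some sampling sequence and
corresponding solution satisfy
\begin{enumerate}
\item[(a)] $|x(t)|\le Ke^{-\sigma t}|x_0|$ and $N(t)\le K+rt$ for all $t\ge0$;
\item[(b)] $h_j\ge\tmin$ for all $j$;
\item[(c)] $h_j\le K$ whenever $x_j\ne0$.
\end{enumerate}
\end{defi}

The sequence may depend in any way on $f$ and $x_0$. Thus it may come from
static or dynamic ETC or STC, or from an offline optimization with the exact
model. Lemma~\ref{le_lin} shows that (c) costs arbitrarily little in the rate.

\section{Preliminaries}\label{sec_pre}
The first assumption is the certificate of \cite[Assumption~1]{source} for one
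parameter set with $\epsilon>0$, with a disturbance term as in \cite{robust}.
Throughout, $0\le\bar w\le w_0$ for a fixed $w_0$.

\begin{asum}\label{as_cert}
There are locally Lipschitz functions $V,W:\R^n\to\R_{\ge0}$, each bounded
above and below by $\mathcal K_\infty$ functions of the norm, a continuous
function $H\ge0$, constants $L,\gamma,\epsilon>0$ and $c\in(0,\infty]$, and
open sets $\mathcal X\supseteq\mathcal R:=\{V\le c\}$ and
$\mathcal E\supseteq\mathcal R-\mathcal R$ such that, for all $|w|\le w_0$,
\begin{align}
\langle\nabla W(e),-f(x,e,w)\rangle&\le LW(e)+H(x,e,w),\label{eq_W}\\
\langle\nabla V(x),f(x,e,w)\rangle&\le-\epsilon V(x)-H^2(x,e,w)
+\gamma^2W^2(e)+|w|^2.\label{eq_V}
\end{align}
Here \eqref{eq_W} holds for all $x\in\mathcal X$ and almost all
$e\in\mathcal E$, and \eqref{eq_V} for all $e\in\mathcal E$ and almost all
$x\in\mathcal X$.
\end{asum}

The unit gain of $|w|^2$ is a choice of units. The sets are taken open so that
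inequalities valid almost everywhere control solutions up to the boundary of
$\mathcal R$. The bound of \cite{nesic} can be written as
\[
T_{\max}(\gamma,\Lambda)=\int_0^\infty
\frac{d\phi}{\gamma\phi^2+2\Lambda\phi+\gamma}\le\frac{\pi}{2\gamma},
\qquad\Lambda>0.
\]
Fix $\delta\in(0,1)$ and $\eref\in(0,\epsilon)$, and put
\[
T_1=T_{\max}(\gamma,L+\epsilon/2),\quad\tmin=\delta T_1,\quad
\mu=L+\gamma,\quad\nu=\mu+\eref/2.
\]
This $\tmin$ is the one in \cite[Theorem~1]{source}. The next result is a
variant of \cite[Proposition~1]{source} and \cite[Proposition~1]{robust}.

\begin{prop}\label{pr_flow}
Let Assumption~\ref{as_cert} hold and $x_j\in\mathcal R$. For $0\le s\le h_j$,
\begin{align}
V(x(t_j+s))&\le e^{-\epsilon s}V(x_j)+(1-e^{-\epsilon s})\bar w^2/\epsilon
&&\text{if }h_j<T_1,\label{eq_short}\\
V(x(t_j+s))&\le e^{2\mu s}\bigl(V(x_j)+\bar w^2/(2\mu)\bigr)
&&\text{for any }h_j.\label{eq_long}
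\end{align}
Each bound is valid, and the solution exists on the whole interval, provided
that its right-hand side is at most $c$ for $0\le s\le h_j$.
\end{prop}
\begin{proof}See Appendix~\ref{ap_flow}.\end{proof}

The second assumption is needed only for counting samples.

\begin{asum}\label{as_lin}
There are matrices $A,B$ and constants $\kappa,\underline a,\bar a>0$ such
that, for $(x,e)$ near the origin and $|w|\le w_0$,
\[
|f(x,e,w)-Ax-B(x+e)|\le\kappa\bigl((|x|+|e|)^2+|w|\bigr),\qquad
\underline a|x|^2\le V(x)\le\bar a|x|^2.
\]
\end{asum}

It holds if $f$ is $C^2$ with $f(0,0,0)=0$ and $V$ is quadratic. The mechanism
will use $\bar a$, which is a property of $V$, but not $A$, $B$ or $\kappa$. The
\emph{linearization} is $\dot x=Ax+B\hat x$. Over an interval of length $h$, it
multiplies the state by
\[
\Phi(h)=e^{Ah}+\int_0^he^{As}\,ds\,B=I+\int_0^he^{As}\,ds\,(A+B).
\]

\begin{lemm}\label{le_lin}
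Let Assumptions~\ref{as_cert} and~\ref{as_lin} hold and
$0\le\sigma<\epsilon/2$.
\begin{enumerate}
\item[(i)] There is $C$ such that, for all $k$ and all $h,h_1,\dots,h_k\ge0$,
\[
\|\Phi(h_k)\cdots\Phi(h_1)\|\le Ce^{\mu(h_1+\dots+h_k)},\quad
\|\Phi(\tmin)^k\|\le Ce^{-\epsilon k\tmin/2},\quad
\|e^{Ah}\|\le Ce^{\mu h}.
\]
\item[(ii)] A rate that is $\sigma$-attainable for the system is
$\sigma$-attainable for the linearization, with the same $K$. This remains true
if (c) is dropped for both.
\item[(iii)] Suppose that, from each initial state, the linearization has a
sampling sequence with (b), $\sup_te^{\sigma t}|x(t)|<\infty$ and
$\liminf_{t\to\infty}N(t)/t\le r$. Then every $r'>r$ is $\sigma$-attainable for
the linearization.
\end{enumerate}
\end{lemm}
\begin{proof}See Appendix~\ref{ap_lin}.\end{proof}

\section{Dynamic STC with guarantees on stability and sample count}
\label{sec_main}
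We first give a test that makes any proposed interval safe. We then specify the
proposals and state the results.

\subsection{General idea for the mechanism}
Choose a target level $c_w$ with $\bar w^2/\epsilon\le c_w<c$. At $t_j$, the
mechanism computes from the stored value $\eta$ the reference
\begin{equation}\label{eq_eta}
\eta_j=\max\bigl\{0,\ V(x_j)-c_w,\ \min\{\eta,c-c_w\}\bigr\}.
\end{equation}
A proposal $h\ge\tmin$ is \emph{accepted} if
\begin{equation}\label{eq_test}
h<T_1\qquad\text{or}\qquad
e^{2\mu h}\bigl(V(x_j)+\bar w^2/(2\mu)\bigr)\le c_w+e^{-\eref h}\eta_j.
\end{equation}
The mechanism sets
\begin{equation}\label{eq_upd}
\Gamma=h_j=\begin{cases}h&\text{if $h$ is accepted},\\
\tmin&\text{otherwise},\end{cases}
\qquad\eta^+=e^{-\eref h_j}\eta_j.
\end{equation}
We will see that $\eta_j=\eta_0e^{-\eref t_j}$. Let $t_*\in[0,\infty]$ be the
first time at which $\eta_0e^{-\eref t}\le c_w$. Before $t_*$, the state has to
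decay at rate $\eref/2$. Afterwards, it only has to remain small.

A linear prediction at the level $V\approx c_w$ has a relative error of order
$\sqrt{c_w}$ from the nonlinearity and $\bar w/\sqrt{c_w}$ from the
disturbance. The available precision is therefore measured by
\begin{equation}\label{eq_ell}
\ell=\max\bigl\{1,\,-\ln(c_w+\bar w^2/c_w)\bigr\},
\end{equation}
with $\ell=\infty$ if $c_w=\bar w=0$. If $c_w=\bar w^\alpha$ with
$0<\alpha<2$, then $\ell$ is of order $\ln(1/\bar w)$ as $\bar w\to0$.

\subsection{Determining the next sampling instant}
Proposals are generated in consecutive blocks, the first starting at time $0$.
For a block that starts at the sampling instant $t_b$, define
\[
m=\min\{\eref t_b,\ell\},\quad q=2n^2+2n+1,\quad\theta=e^{-m/(2q)},\quad
\Delta=\frac{T_1-\tmin}{(2n+1)(1+m)}.
\]
The \emph{probing intervals} are $\bar h_k=\tmin+k\Delta$ for
$k=0,\dots,2n$. They are shorter than $T_1$ and hence always accepted.
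Throughout the block, set
\[
(\sigma,R_j,T_*)=\begin{cases}
(\eref/2,\ \sqrt{\eta_j},\ t_*-t_b)&\text{if }t_b<t_*,\\
(0,\ \sqrt{c_w},\ \infty)&\text{otherwise},\end{cases}
\qquad z_j=\sqrt{\bar a}\,x_j/R_j,
\]
with $z_j=0$ if $R_j=0$. For the linearization, the normalized state $z_j$ is
propagated by $M(h)=e^{\sigma h}\Phi(h)$. We write $\hat M(h)$ for the same
expression with $(A,B)$ replaced by $(\hat A,\hat B)$.

For each $k$, the block collects data matrices $X_k,Y_k$, which initially have
no columns. Put $\mathcal S_k=\operatorname{im}X_k$ and
$Q_k=Y_kX_k^\dagger$, read as $\{0\}$ and $0$ while there are no data. For a
word $\pi=(k_1,\dots,k_i)$ over $\{0,\dots,2n\}$ of length $|\pi|=i\ge0$, let
$Q_\pi=Q_{k_i}\cdots Q_{k_1}$. A pair $(\pi,k)$ with $|\pi|\le n-1$ is
\emph{informative} at the normalized state $z$ if
\begin{equation}\label{eq_inf}
\dist(Q_\pi z,\mathcal S_k)>\theta^{2n-|\pi|}.
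\end{equation}

\begin{algo}[one block]\label{algo}\leavevmode
\begin{enumerate}
\item \emph{Probe.} Repeat the following at most $n(2n+1)$ times, stopping if
no pair is informative at the current state. Select an informative pair
$(\pi,k)$ with $|\pi|$ minimal. Apply
$\bar h_{k_1},\dots,\bar h_{k_{|\pi|}}$ and then $\bar h_k$. Append the
normalized states before and after this last interval to $X_k$ and $Y_k$,
respectively.
\item \emph{Fit.} Choose $(\hat A,\hat B)$ to minimize
$\hat a=\|\hat A\|+\|\hat B\|$ subject to
$\|Y_k-\hat M(\bar h_k)X_k\|\le\theta^{q-1}$ for all $k$. Take
$\hat A=\hat B=0$ if this is infeasible. Set
\[
\omega=\nu+\hat a+1,\qquad T=\tmin+\min\{m/(8q\omega),\,T_*\}.
\]
\item \emph{Plan.} Let $z$ be the current normalized state. For intervals
$g_1,\dots,g_p\ge\tmin$, write $s_i=g_1+\dots+g_i$, $s_0=0$ and
$\hat y_i=\hat M(g_i)\cdots\hat M(g_1)z$, $\hat y_0=z$. Minimize $J$ over $J$,
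$p$ and the $g_i$, subject to $T\le s_p\le T+\tmin$ and, for $i=1,\dots,p$,
\begin{gather}
g_i=\tmin\quad\text{or}\quad e^{\nu g_i}|\hat y_{i-1}|\le1/2,\label{eq_P1}\\
p\le J,\qquad i\le1+\ln(1+m)+Js_{i-1}/T.\label{eq_P2}
\end{gather}
\item \emph{Execute.} Propose $g_1,\dots,g_p$ in turn. Then start a new block.
\end{enumerate}
\end{algo}

Probing takes at most $n^2(2n+1)$ samples. The planning problem is feasible,
with $g_i=\tmin$ and $J=p=\lceil T/\tmin\rceil$. Both minima exist by
compactness whenever the constraints are feasible, and ties are broken by any
fixed rule. The second inequality in \eqref{eq_P2} prevents a plan from
spending its samples early. It is the reason why our bound holds at all times
and not just at the ends of blocks.

\subsection{Stability and sampling results}

\begin{theo}\label{th_stab}
Let Assumption~\ref{as_cert} hold. Consider \eqref{eq_sys} with
\eqref{eq_eta}--\eqref{eq_upd} and any finite proposals $h\ge\tmin$, for
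instance those of Algorithm~\ref{algo} with any $\bar a>0$. Every maximal
solution with $x_0\in\mathcal R$ exists for all $t\ge0$, stays in $\mathcal R$,
has $h_j\ge\tmin$ for all $j$, and satisfies
\begin{equation}\label{eq_env}
V(x(t))\le c_w+\eta_0e^{-\eref t}.
\end{equation}
If $\bar w=c_w=0$, then $\{x=0,e=0,\eta=0\}$ is asymptotically stable with
region of attraction $\mathcal R$.
\end{theo}
\begin{proof}See Appendix~\ref{ap_stab}.\end{proof}

The case $c=\infty$ gives the global statement. The main result is the
following.

\begin{theo}\label{th_count}
Let Assumptions~\ref{as_cert} and~\ref{as_lin} hold, and let the proposals come
from Algorithm~\ref{algo}. Suppose that $r_1$ is $(\eref/2)$-attainable and
$r_0$ is $0$-attainable, for the system or for its linearization. For each
$c_0<\infty$ there is $C$ such that every solution with $x_0\in\mathcal R$ and
$\eta_0\le c_0$ satisfies, for all $t\ge0$,
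\begin{equation}\label{eq_main}
N(t)\le r_1\min\{t,t_*\}+r_0\max\{t-t_*,0\}
+C\Bigl(\ln(2+t)+\frac t\ell\Bigr).
\end{equation}
The constant $C$ depends only on $c_0$, $\delta$, $\eref$, the certificate, the
matrices, constants and neighborhood in Assumption~\ref{as_lin}, and the
constants $r_0,r_1,K$ of Definition~\ref{def_att}. In particular, it does not
depend on $\bar w$, $c_w$ or the disturbance signal.
\end{theo}
\begin{proof}See Appendix~\ref{ap_count}.\end{proof}

The mechanism knows neither $r_0$, $r_1$ nor $K$, so one mechanism satisfies
\eqref{eq_main} for all attainable rates. The choice $r_0=r_1$ is always
allowed. In the setting of \cite{source}, that is, for $\bar w=c_w=0$, we obtain
\[
V(x(t))\le\eta_0e^{-\eref t},\qquad N(t)\le r_1t+C\ln(2+t).
\]
If a competing scheme satisfies only (a) and (b), with rate $r$, then
Lemma~\ref{le_lin} lets us use any $r'>r$ in \eqref{eq_main}.

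To see that the error term cannot be reduced in general, consider
\begin{equation}\label{eq_class}
\dot x=x-2\hat x-\psi(\hat x)+w/5,\qquad
\psi\in C^2(\R),\quad\psi(0)=\psi'(0)=0,\quad|\psi'|,|\psi''|\le1/4.
\end{equation}

\begin{theo}\label{th_low}
The systems \eqref{eq_class} satisfy Assumptions~\ref{as_cert}
and~\ref{as_lin} with common data, among them $V=5x^2$, $c=\infty$ and
$\epsilon=1/4$. For each of them, $r=0$ is $(\eref/2)$-attainable, with a
common $K$.

Let $c_w=\bar w\in[0,1/4]$ and $K_0\ge1$. Consider any deterministic mechanism
that selects $h_j\in[\tmin,\infty]$ from $x_0,\dots,x_j$. Suppose that, from
$x_0=1$, it ensures $V(x(t))\le K_0(c_w+e^{-\eref t})$ for all $t\ge0$, all
$\psi$ and all disturbances bounded by $\bar w$. Then there is $\psi$ for
which, already with $w=0$,
\[
N(t)\ge C^{-1}\bigl(\ln(2+t)+t/\ell\bigr)\qquad\text{for all }t\ge0,
\]
where $C$ depends only on $K_0$, $\eref$ and $\tmin$.
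\end{theo}
\begin{proof}See Appendix~\ref{ap_low}.\end{proof}

On this class, Theorems~\ref{th_count} and~\ref{th_low} determine the best
possible sample count up to a constant factor, jointly in $t$ and $\bar w$. The
logarithm is caused by the unknown nonlinearity, and it persists even if the
linearization is known. The term $t/\ell$ is caused by the disturbance.

\begin{rema}\label{re_lim}
The benchmark is a worst case over initial states, and a model-based scheme may
do better from particular ones. The constants in \eqref{eq_main} are not
optimized and may be very large, so the mechanism of \cite{source} may use
fewer samples on short horizons. Steps 2 and 3 are nonconvex problems, which
Theorem~\ref{th_count} assumes to be solved exactly. Theorem~\ref{th_stab} does
not depend on their solution.
\end{rema}

\section{Examples}\label{sec_ex}
In both examples, $f(x,e,w)=A_0x+O(|e|+|w|)$ on bounded sets with $A_0$
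Hurwitz. After a choice of units for $w$, Assumption~\ref{as_cert} therefore
holds on bounded open sets with $W=|e|$, $H=|f|$, a large $\gamma$, a small
$\epsilon$, and $V=x^\top Px$ for any $P\succ0$ with
$A_0^\top P+PA_0+2A_0^\top A_0\prec0$. Assumption~\ref{as_lin} holds as well. We
take $\tmin<1/2$. The value reported in \cite{source} is $0.022$.

\emph{Van der Pol oscillator.} The example of \cite{source}, which is taken
from \cite{delim}, is $\dot x_1=x_2$,
$\dot x_2=(1-x_1^2)x_2-x_1+\hat u$ with $u=-x_2-(1-x_1^2)x_2$. We allow an
additive disturbance. Here
\[
A=\begin{bmatrix}0&1\\-1&1\end{bmatrix},\qquad
B=\begin{bmatrix}0&0\\0&-2\end{bmatrix}.
\]
With $\varpi=\sqrt3/2$ and $G(h)=\sin(\varpi h)/\varpi$, a direct computation
gives
\[
\det\Phi(h)=e^h\bigl(1-2e^{-h/2}G(h)\bigr),\qquad
\operatorname{tr}\Phi(h)=2e^{h/2}\bigl(\cos(\varpi h)-G(h)\bigr).
\]
The determinant is positive on $[0,1/2]$. It is negative at $h=\pi/(3\varpi)$,
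where $G=1$ and $h/2<\ln2$. Hence $\Phi(h_*)=uv^\top$ for some $h_*>1/2$ and
some vectors $u,v$.

The ratio $\operatorname{tr}\Phi/(2\sqrt{\det\Phi})$ is analytic on $[0,1/2]$.
It equals $1$ at $h=0$ and lies in $(0.8,0.9)$ at $h=1/2$. So on a compact
interval $I\subset(\tmin,1/2]$, the matrix $\Phi(h)$ has a nonreal eigenvalue
$\lambda(h)$ with continuous, nonconstant argument. On $I$,
$v^\top\Phi(h)^ku=\operatorname{Re}(b(h)\lambda(h)^k)$ with $b$ continuous and
independent of $k$. Either $b$ has a zero, or for large $k$ the argument of
$b\lambda^k$ varies by more than $\pi$. In both cases there are $k$ and
$h\in I$ with
\[
\Phi(h_*)\Phi(h)^k\Phi(h_*)=0.
\]
Thus $r_0=r_1=0$ are attainable for the linearization, and on all of
$\mathcal R$ the nonlinear loop satisfies
\[
N(t)\le C\bigl(\ln(2+t)+t/\ell\bigr).
\]
The mechanism is told neither $h_*$, $h$ nor $k$. By contrast, for a given list
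of parameter sets, \cite[Algorithm~1]{source} and \cite[Algorithm~2]{robust}
never exceed the interval $t_{\max}=\max_iT_{\max}(\gamma_i,\Lambda_i)$. They
have $N(t)\ge t/t_{\max}$ even without disturbance.

\emph{A positive benchmark.} Identify $\R^2$ with $\mathbb C$ and consider
$\dot x=\mathrm ix-\hat x$ with $\bar w=c_w=0$ and $\sigma=\eref/2\le1$. Then
$|\Phi(h)|=|(1+\mathrm i)e^{\mathrm ih}-\mathrm i|\ge\sqrt2-1$, with equality
for $h\in\pi/4+2\pi\mathbb Z$. Put $r=\sigma/\ln(1+\sqrt2)$. For $x_0\ne0$,
decay at rate $\sigma$ forces $N(t)\ge rt-O(1)$. Conversely, let $t_j$ be the
largest element of $j\pi/4+2\pi\mathbb Z$ not exceeding $j/r$. Since
$1/r>\pi/4$, the intervals are bounded and lie in $\pi/4+2\pi\mathbb N_0$, so
$r$ is $\sigma$-attainable. The proposed mechanism thus has
$N(t)=rt+O(\ln t)$.

\section{Summary and outlook}\label{sec_sum}
We have added a finite-time bound on the number of samples to the stability
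theorem for dynamic STC, and the bound holds under disturbances of known size.
Under Assumptions~\ref{as_cert} and~\ref{as_lin}, the excess over attainable
model-based rates is $O(\ln t+t/\ell)$, and this order is optimal on a scalar
class. Measurement noise, unknown disturbance bounds and a computationally
efficient planning step are not treated and remain open.

\begin{thebibliography}{99}
\bibitem{source} M.~Hertneck and F.~Allg\"ower, ``Dynamic self-triggered
control for nonlinear systems based on hybrid Lyapunov functions,''
\emph{Proc. IEEE Conf. Decision Control}, 2021. arXiv:2109.06657.
\bibitem{robust} M.~Hertneck and F.~Allg\"ower, ``Robust dynamic self-triggered
control for nonlinear systems using hybrid Lyapunov functions,''
arXiv:2111.04347.
\bibitem{heemels} W.~P.~M.~H. Heemels, K.~H. Johansson and P.~Tabuada, ``An
introduction to event-triggered and self-triggered control,'' \emph{Proc. IEEE
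Conf. Decision Control}, 2012.
\bibitem{girard} A.~Girard, ``Dynamic triggering mechanisms for event-triggered
control,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.
\bibitem{carnevale} D.~Carnevale, A.~R. Teel and D.~Ne\v si\'c, ``A Lyapunov
proof of an improved maximum allowable transfer interval for networked control
systems,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.
\bibitem{nesic} D.~Ne\v si\'c, A.~R. Teel and D.~Carnevale, ``Explicit
computation of the sampling period in emulation of controllers for nonlinear
sampled-data systems,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.
\bibitem{weakly} M.~Hertneck, S.~Linsenmayer and F.~Allg\"ower, ``Stability
analysis for nonlinear weakly hard real-time control systems,''
arXiv:2005.01345.
\bibitem{gleizer} G.~de~A. Gleizer, K.~Madnani and M.~Mazo~Jr.,
``Self-triggered control for near-maximal average inter-sample time,''
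arXiv:2105.03110.
\bibitem{hashimoto} K.~Hashimoto, Y.~Yoshimura and T.~Ushio, ``Learning
self-triggered controllers with Gaussian processes,'' arXiv:1909.00178.
\bibitem{haroon} A.~Haroon, E.~J. Rodr\'iguez-Seda, C.~Fleming and T.~Schuler,
``Learning when to act: Communication-efficient reinforcement learning via
run-time assurance,'' arXiv:2605.12561.
\bibitem{reverse} M.~Hertneck and F.~Allg\"ower, ``Reverse average dwell time
constraints enable arbitrary maximum allowable transmission intervals,''
\emph{IFAC-PapersOnLine}, 2023.
\bibitem{waarde} H.~J. van Waarde, ``Beyond persistent excitation: Online
experiment design for data-driven modeling and control,'' arXiv:2102.11193.
\bibitem{kearns} M.~Kearns and S.~Singh, ``Near-optimal reinforcement learning
in polynomial time,'' \emph{Machine Learning}, vol.~49, 2002.
\bibitem{traub} J.~F. Traub, G.~W. Wasilkowski and H.~Wo\'zniakowski,
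\emph{Information-Based Complexity}. Academic Press, 1988.
\bibitem{delim} G.~Delimpaltadakis and M.~Mazo~Jr., ``Isochronous partitions
for region-based self-triggered control,'' \emph{IEEE Trans. Autom. Control},
vol.~66, 2021.
\bibitem{clarke} F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}.
Wiley, 1983.
\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Proposition~\ref{pr_flow}}\label{ap_flow}
The generalized gradient of a locally Lipschitz function is the convex hull of
the limits of gradients taken outside any given null set
\cite[Theorem~2.5.1]{clarke}. By continuity, \eqref{eq_W} and \eqref{eq_V}
therefore bound $\dot W$ and $\dot V$ at almost all times at which
$(x,e)\in\mathcal X\times\mathcal E$. Let $\phi\ge0$ solve
$\dot\phi=-2\Lambda\phi-\gamma(\phi^2+1)$ and put $U=V+\gamma\phi W^2$, as in
\cite{nesic}. Completing the square gives
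\[
\dot U\le-\epsilon V-(H-\gamma\phi W)^2+2(L-\Lambda)\gamma\phi W^2+\bar w^2,
\]
and $U=V(x_j)$ directly after sampling.

For $\Lambda=L+\epsilon/2$ and $h_j<T_1$, the definition of $T_{\max}$ provides
a nonnegative solution $\phi$ on $[0,h_j]$. Then
$\dot U\le-\epsilon U+\bar w^2$, which gives \eqref{eq_short}. For
$\Lambda=-\gamma$, the constant $\phi=1$ is a solution. Then
$\dot U\le2\mu U+\bar w^2$, which gives \eqref{eq_long}.

As long as $(x,e)\in\mathcal X\times\mathcal E$, the relevant bound keeps $x$
in a compact subset of $\mathcal R$ and $e=x_j-x$ in a compact subset of
$\mathcal R-\mathcal R$. Since $\mathcal X\times\mathcal E$ is open, the
solution can neither leave it nor cease to exist on the interval. \qed

\subsection{Proof of Lemma~\ref{le_lin}}\label{ap_lin}
Let $w=0$. Consider solutions $x^\lambda$ from $\lambda v$, with
$\lambda\downarrow0$, that are $O(\lambda)$ on bounded time intervals and whose
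sampling instants converge in $[0,\infty]$. The remainder in
Assumption~\ref{as_lin} is then $O(\lambda^2)$. Variation of constants, applied
interval by interval, shows that $x^\lambda/\lambda$ converges to the solution
of the linearization from $v$ with the limiting instants. The same is true of
the sampled values at instants with a finite limit.

(i) Apply this to fixed intervals. Proposition~\ref{pr_flow} with $\bar w=0$
gives the first two bounds with $C=(\bar a/\underline a)^{1/2}$. If
$(A+B)v=0$, then $\Phi(\tmin)v=v$, so $v=0$ by the second bound. Hence
$e^{Ah}=I+A(\Phi(h)-I)(A+B)^{-1}$, which gives the third.

(ii) Take the sequences of Definition~\ref{def_att} for $x_0=\lambda v$. By
diagonal extraction, all instants converge along a subsequence. The decay
bound, condition (b), and the inequalities $j+1\le K+rt_j$ for finite $t_j$
pass to the limit. If a limiting interval exceeds $K$, then under (c) the
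approximating intervals eventually start at the origin. So does the limiting
one.

(iii) \emph{Cutting} a sequence of intervals $g_1,g_2,\dots\ge\tmin$ at
$\bar t>0$ means the following. Keep the intervals up to the first $p$ with
$s_p\ge\bar t$, and shorten $g_p$ to $\max\{\tmin,\bar t-s_{p-1}\}$. The total
duration then lies in $[\bar t,\bar t+\tmin]$.

For a unit vector $v$, cut its sequence at $\bar t$ and append $k$ intervals of
length $\tmin$. By (i), some $k$ independent of $\bar t$ gives
$e^{\sigma s}|x(s)|<1$ at the final time $s$. For a suitable large $\bar t$,
the number of intervals is at most $r's$. The same finite sequence works for
all unit vectors near $v$, so finitely many sequences cover the unit sphere.
Concatenate them according to the current direction, using any of them at the
origin. The pieces have bounded length, and $e^{\sigma t}|x(t)|$ does not
increase from the start of one piece to the start of the next. This proves
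(a)--(c) for $r'$. \qed

\subsection{Proof of Theorem~\ref{th_stab}}\label{ap_stab}
Let $x_j\in\mathcal R$. By \eqref{eq_eta}, $V(x_j)\le c_w+\eta_j\le c$. If
$h_j<T_1$, the right-hand side of \eqref{eq_short} is at most
$c_w+e^{-\eref s}\eta_j$. Otherwise the same is true of \eqref{eq_long}, by
\eqref{eq_test}. Proposition~\ref{pr_flow} thus gives
$V(x(t_j+s))\le c_w+e^{-\eref s}\eta_j$ on $[0,h_j]$. Hence
$x_{j+1}\in\mathcal R$ and $\eta_{j+1}=e^{-\eref h_j}\eta_j$. Induction and
$h_j\ge\tmin$ prove the first part.

Now let $\bar w=c_w=0$ and $t\in[t_j,t_{j+1}]$. If $h_j\ge T_1$, then
\eqref{eq_test} gives $V(x_j)\le\eta_{j+1}$. In all cases, $V(x(t))$, $V(x_j)$
and the stored value $\eta_{j+1}$ are therefore at most
\[
e^{\eref T_1}\eta_0e^{-\eref t}\le
b:=e^{\eref T_1}\eta_0e^{-\eref(t+j\tmin)/2}.
\]
Let $\underline\alpha_V,\overline\alpha_V$ be the $\mathcal K_\infty$ bounds of
$V$. Since $e=x_j-x$, we obtain
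$|(x,e,\eta)(t,j+1)|\le3\underline\alpha_V^{-1}(b)+b$, where
$\eta_0\le\max\{\overline\alpha_V(|x_0|),|\eta(0,0)|\}$. This is a
$\mathcal{KLL}$ bound. Adding $|(x,e,\eta)(0,0)|e^{-t-j}$ covers the hybrid
time $(0,0)$. \qed

\subsection{Proof of Theorem~\ref{th_count}}\label{ap_count}
The letter $C$ denotes constants with the dependence stated in the theorem. A
block is \emph{late} if $m\ge m_0$, where $m_0>1$ is a sufficiently large
constant of the same kind. In late blocks, $\Delta$ and each of the finitely
many expressions $C(1+m)^a\theta^b$ with $b>0$ that occur below are as small as
we need.

If $\ell<m_0$, then \eqref{eq_main} follows from $N(t)\le1+t/\tmin$. Assume
$\ell\ge m_0$. Every block lasts at most $C(1+m)$, so the first late block
starts before time $C$, after at most $C$ samples. All subsequent blocks are
late. In Steps 1--6, we fix one of them.

\medskip\noindent\emph{Step 1: error over one interval.}
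A block with $t_b<t_*$ ends before $t_*+C$, by the choice of $T$. Hence
$c_w+\eta_j\le CR_j^2$ throughout the block, in both cases of the definition of
$R_j$. By \eqref{eq_ell}, and since $\theta^q=e^{-m/2}$,
\begin{equation}\label{eq_snr}
R_j+\bar w/R_j\le C\theta^q.
\end{equation}
(If $R_j=0$, then $x\equiv0$ and $\bar w=0$, and we read the quotient as $0$.)
By \eqref{eq_env}, Assumption~\ref{as_lin} applies on $[t_j,t_{j+1}]$, and
$|x|+|e|\le CR_j$ there. Variation of constants and Lemma~\ref{le_lin}(i) give
$|x_{j+1}-\Phi(h_j)x_j|\le Ce^{\mu h_j}(R_j^2+\bar w)$. As
$R_{j+1}=e^{-\sigma h_j}R_j$,
\begin{equation}\label{eq_one}
|z_j|\le C,\qquad|z_{j+1}-M(h_j)z_j|\le Ce^{\nu h_j}\theta^q.
\end{equation}

\medskip\noindent\emph{Step 2: outcome of probing.}
Write $M_k=M(\bar h_k)$, define $M_\pi$ like $Q_\pi$, and let
$\Pi_k=X_kX_k^\dagger$ be the orthogonal projector onto $\mathcal S_k$. We show
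by induction that each column of $X_k$ has distance at least $\theta^{2n}/2$
from the span of the earlier columns.

Suppose this holds for the data collected so far. Then $X_k$ has $d\le n$
bounded columns, and the product of its singular values is at least
$(\theta^{2n}/2)^d$. With \eqref{eq_one}, we obtain
\begin{equation}\label{eq_data}
\|X_k^\dagger\|\le C\theta^{-2n^2},\quad\|Y_k-M_kX_k\|\le C\theta^q,\quad
\|Q_k-M_k\Pi_k\|\le C\theta^{2n+1}.
\end{equation}
In particular, $\|Q_k\|\le C$ and
$|(Q_k-M_k)y|\le C\theta^{2n+1}|y|+C\dist(y,\mathcal S_k)$ for all $y$.

Let $i\le n-1$, and suppose that no pair with a word shorter than $i$ is
informative at $z$. For $\pi=(k_1,\dots,k_i)$, use the identity
\[
Q_\pi z-M_\pi z=\sum_{l=1}^iM_{k_i}\cdots M_{k_{l+1}}(Q_{k_l}-M_{k_l})
Q_{k_{l-1}}\cdots Q_{k_1}z.
\]
The vector $Q_{k_{l-1}}\cdots Q_{k_1}z$ is within $\theta^{2n-l+1}$ of
$\mathcal S_{k_l}$. Therefore
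\begin{equation}\label{eq_word}
|Q_\pi z-M_\pi z|\le C\theta^{2n-i+1}.
\end{equation}
If $(\pi,k)$ is the selected pair, the actual state after applying $\pi$ is
within $C\theta^q$ of $M_\pi z$. By \eqref{eq_inf} and \eqref{eq_word}, its
distance from $\mathcal S_k$ is at least
$\theta^{2n-i}(1-C\theta)\ge\theta^{2n}/2$. This completes the induction.

Each round thus increases the dimension of one $\mathcal S_k$. After $n(2n+1)$
rounds, all of them would equal $\R^n$. So in any case no pair is informative
when probing ends. From now on, $z$ is the state at that time. By
\eqref{eq_word},
\begin{equation}\label{eq_cover}
\dist(M_\pi z,\mathcal S_k)\le C\theta^{n+1}
\qquad\text{for all }k\text{ and all }|\pi|\le n-1.
\end{equation}

\medskip\noindent\emph{Step 3: an almost invariant subspace.}
By \eqref{eq_data}, $(A,B)$ is feasible for the fit. Hence
$\hat a\le\|A\|+\|B\|$ and $\omega\le C$. Put $D(h)=\hat M(h)-M(h)$ and
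$D_k=D(\bar h_k)$. Then $\|D_k\|\le C$ and $\|D_kX_k\|\le2\theta^{q-1}$, so
$\|D_k\Pi_k\|\le C\theta^{2n}$. With \eqref{eq_cover},
\begin{equation}\label{eq_D}
|D_kM_\pi z|\le C\theta^{n+1}
\qquad\text{for all }k\text{ and all }|\pi|\le n-1.
\end{equation}
We claim that there is an orthogonal projector $P$ with
\begin{equation}\label{eq_proj}
|(I-P)z|\le\theta,\qquad\|(I-P)M_kP\|+\|D_kP\|\le C\theta
\quad\text{for all }k.
\end{equation}
If $|z|\le\theta$, take $P=0$. Otherwise, run the Arnoldi process with
threshold $\theta$, starting from $u_1=z/|z|$. Given orthonormal
$u_1,\dots,u_i$, look for a vector $M_ku_l$, $l\le i$, whose component
orthogonal to their span has norm greater than $\theta$. If there is one,
normalize this component to obtain $u_{i+1}$. The process ends with at most $n$
vectors, and we let $P$ project onto their span. The stopping rule gives
$\|(I-P)M_kP\|\le\sqrt n\,\theta$.

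By induction, $u_i$ is a linear combination of vectors $M_\pi z$ with
$|\pi|\le i-1$, and the absolute values of its coefficients sum to at most
$C\theta^{-i}$. So \eqref{eq_D} gives $|D_ku_i|\le C\theta$, which proves
\eqref{eq_proj}.

\medskip\noindent\emph{Step 4: from the probing intervals to all intervals.}
This step is an elementary Tur\'an-type inequality. Let $\chi_A$ and
$\chi_{\hat A}$ be the characteristic polynomials. Since
$\Phi'(h)=e^{Ah}(A+B)$, each entry $\varphi$ of $(I-P)M(h)P$ or of $D(h)P$
solves the scalar linear differential equation with characteristic polynomial
\[
(s-\sigma)\,\chi_A(s-\sigma)\,\chi_{\hat A}(s-\sigma).
\]
Its degree is $2n+1$. Its roots have modulus at most $C$ and, by
Lemma~\ref{le_lin}(i), real part at most $\omega-1$. Thus
$\Upsilon=(\varphi,\varphi',\dots,\varphi^{(2n)})$ solves
$\Upsilon'=F\Upsilon$ with $\|F\|\le C$. The Schur form of $F$ gives
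$\|e^{Fs}\|\le C(1+s)^{2n}e^{(\omega-1)s}\le Ce^{\omega s}$ for $s\ge0$.

For $k\le2n$, the $k$-th forward difference of $\varphi$ at $\bar h_0$ with
step $\Delta$ equals $\Delta^k\varphi^{(k)}(\xi)$ for some
$\xi\in[\bar h_0,\bar h_k]$. Also,
$|\Upsilon(\xi)-\Upsilon(\bar h_0)|\le C\Delta|\Upsilon(\bar h_0)|$. Hence
\[
|\Upsilon(\bar h_0)|\le C\Delta^{-2n}\max_k|\varphi(\bar h_k)|
+C\Delta|\Upsilon(\bar h_0)|.
\]
The last term can be absorbed. With \eqref{eq_proj} and
$\Delta^{-2n}\theta\le\theta^{1/2}$, we obtain
\begin{equation}\label{eq_all}
\|(I-P)M(h)P\|+\|D(h)P\|\le C\theta^{1/2}e^{\omega h}
\qquad\text{for all }h\ge\tmin.
\end{equation}

\medskip\noindent\emph{Step 5: prediction over the horizon.}
Consider any $g_1,\dots,g_p\ge\tmin$ with $s_p\le T+\tmin$. Then
\begin{equation}\label{eq_hor}
p\le C(1+m),\qquad e^{\omega s_p}\le C\theta^{-1/4}.
\end{equation}
Let $y_0=z$, $y_i=M(g_i)y_{i-1}$, and $\tilde y_0=Pz$,
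$\tilde y_i=PM(g_i)\tilde y_{i-1}$. By \eqref{eq_all}, $\tilde y_i$ differs
from each of $M(g_i)\tilde y_{i-1}$ and $\hat M(g_i)\tilde y_{i-1}$ by at most
$C\theta^{1/2}e^{\omega g_i}|\tilde y_{i-1}|$. A product of matrices $M(g_l)$
of total duration $s$ has norm at most $Ce^{\nu s}$ by Lemma~\ref{le_lin}(i),
and $\|\hat M(g)\|\le e^{(\sigma+\hat a)g}$. With
$\Theta=\max_ie^{-\omega s_i}|\tilde y_i|$, summing the errors gives
\[
e^{-\omega s_i}\bigl(|\tilde y_i-y_i|+|\tilde y_i-\hat y_i|\bigr)
\le C\theta+Cp\,\theta^{1/2}\Theta.
\]
As $|y_i|\le Ce^{\omega s_i}$, this implies
$\Theta\le C+Cp\,\theta^{1/2}\Theta$, so $\Theta\le C$. Hence
$|y_i-\hat y_i|\le C\theta^{1/3}e^{\omega s_i}$, and by \eqref{eq_hor},
\begin{equation}\label{eq_pred}
e^{\nu g_i}|y_{i-1}-\hat y_{i-1}|\le C\theta^{1/12}\le1/8,
\qquad i=1,\dots,p.
\end{equation}

We deduce that every interval of the chosen plan is accepted. Suppose
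$g_1,\dots,g_{i-1}$ were accepted, and let $z_j$ be the state reached. By
\eqref{eq_one} and \eqref{eq_hor},
$e^{\nu g_i}|z_j-y_{i-1}|\le Cp\,\theta^qe^{\nu s_i}\le1/8$. If $g_i=\tmin$,
it is accepted. Otherwise, \eqref{eq_P1} and \eqref{eq_pred} give
$e^{\nu g_i}|z_j|\le3/4$. Using $V(x_j)\le R_j^2|z_j|^2$, \eqref{eq_snr} and
\eqref{eq_hor}, we find
\[
e^{2\nu g_i}\bigl(V(x_j)+\bar w^2/(2\mu)\bigr)
\le R_j^2\bigl(9/16+C\theta^{2q-1/2}\bigr)\le R_j^2.
\]
This implies \eqref{eq_test}, because
$e^{-\eref g_i}R_j^2\le c_w+e^{-\eref g_i}\eta_j$.

\medskip\noindent\emph{Step 6: cost of the plan.}
Let $r=r_1$ if $\sigma>0$ and $r=r_0$ otherwise. By Lemma~\ref{le_lin}(ii), $r$
is $\sigma$-attainable for the linearization, and by linearity from every
initial state. Since $\sigma<\epsilon/2$ and $|z|\le C$, there is $k_0\le C$
such that $v=M(\tmin)^{k_0}z$ satisfies $|v|\le e^{-\nu K}/(4K)$.

Take $k_0$ intervals of length $\tmin$, continue with the sequence of
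Definition~\ref{def_att} for $v$, and cut at $T$ as in Appendix~\ref{ap_lin}.
For $i>k_0$, condition (a) gives $|y_{i-1}|\le e^{-\nu K}/4$. By (c), either
$g_i\le K$ or $y_{i-1}=0$. So $e^{\nu g_i}|y_{i-1}|\le1/4$, and \eqref{eq_P1}
follows from \eqref{eq_pred}. Condition (a) also gives $i\le K_1+rs_{i-1}$ for
all $i\le p$, where $K_1=k_0+K$. Since $s_{p-1}<T$ and $1+\ln(1+m)\ge K_1$,
\eqref{eq_P2} holds with $J=K_1+rT$.

The chosen plan therefore has $J\le K_1+rT$. Its partial sums satisfy
$s_{i-1}\le T\le s_p$, so \eqref{eq_P2} yields
\begin{equation}\label{eq_cost}
p\le K_1+rs_p,\qquad i\le1+\ln(1+m)+K_1+rs_{i-1}\quad\text{for }i\le p.
\end{equation}

\medskip\noindent\emph{Step 7: summation.}
Fix $t$, and assign each sample to the block containing the interval that it
starts. By \eqref{eq_cost} and the bound on probing, a completed late block
contains at most $C$ samples more than $r$ times its duration. The block in
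progress at time $t$ has used at most $C+\ln(1+\eref t)$ samples more than $r$
times its elapsed duration. Blocks with $r$ chosen as $r_1$ lie in
$[0,t_*+C]$, and the others lie in $[t_*,\infty)$.

It remains to count the late blocks started by time $t$. At most one has its
horizon limited by $T_*$, since such a block ends after $t_*$. Each of the
others lasts at least $m/C$. While $m=\eref t_b$, the starting times thus grow
geometrically, which allows at most $C\ln(2+t)$ blocks. At most $1+Ct/\ell$
blocks have $m=\ell$. Adding the contributions proves \eqref{eq_main}. \qed

\subsection{Proof of Theorem~\ref{th_low}}\label{ap_low}
\emph{Certificate and benchmark.} Put $y=x+e$. Then $f=-gy-e+w/5$, where
$g=g(y)=1+\psi(y)/y\in[3/4,5/4]$ and $g(0)=1$. Inequality \eqref{eq_W} holds
with $W=|e|$, $L=1$ and $H=\frac54|y|+\frac15|w|$. From $2xy=x^2+y^2-e^2$ and
$2|xb|\le x^2/4+4b^2$, we obtain for $V=5x^2$
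\[
\dot V\le-\tfrac14V-\tfrac{15}4y^2+\tfrac{105}4e^2+\tfrac45w^2
\le-\tfrac14V-H^2+36e^2+w^2.
\]
So \eqref{eq_V} holds with $\gamma=6$, and $\tmin<\pi/12$.
Assumption~\ref{as_lin} holds with $A=1$, $B=-2$ and $\kappa=1/5$. For $w=0$,
\begin{equation}\label{eq_scal}
x(t_j+s)=e^sx_j-(e^s-1)\bigl(2x_j+\psi(x_j)\bigr)
=x_j\bigl(1-(e^s-1)g(x_j)\bigr).
\end{equation}
Thus the interval $\ln(1+1/g(x_0))\in[\ln(9/5),\ln(7/3)]$, which exceeds
$\tmin$, takes $x_0$ monotonically to the origin. The rate $0$ is therefore
attainable with two samples and a common $K$.

\emph{The term $t/\ell$.} Let $\bar w>0$, fix any $\psi$, and follow the
undisturbed solution up to $t_j$. Switching on $w=\bar w$ or $w=-\bar w$ at
$t_j$ does not affect $h_j$. For $s\le h_j$, the two solutions differ by
$\frac25\bar w(e^s-1)$, and both satisfy $V\le2K_0$. Hence $h_j\le C\ell$ for
all $j$, and
\begin{equation}\label{eq_low1}
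t/\ell\le CN(t).
\end{equation}
For $\bar w=0$, this inequality is trivial.

\emph{The term $\ln(2+t)$.} Let $w=0$. Fix $\chi\in C^2(\R)$ with support in
$[-1,1]$ and $\chi(0)=1$, and fix $b>0$ with $b|\chi'|,b|\chi''|\le1/8$. We
choose $\lambda_j\in[0,1]$ recursively in
\[
\psi(y)=\sum_{j\ge0}\lambda_j\,b\,2^{-j}d_j^2\,
\chi\Bigl(\frac{y-x_j}{d_j}\Bigr),\qquad
d_j=\min\bigl\{1,\dist(x_j,\{0,x_0,\dots,x_{j-1}\})\bigr\},
\]
and maintain $d_j>0$, starting from $d_0=1$. The series converges in $C^2$, and
the sum and all partial sums belong to the class \eqref{eq_class}. The $j$-th
term vanishes at $x_0,\dots,x_{j-1}$. It therefore does not change the solution
up to $t_j$, or the interval $h_j$.

This interval is finite. Otherwise, \eqref{eq_scal} would be unbounded for the
partial sum constructed so far, since $x_j\ne0$. As $\lambda_j$ runs through
$[0,1]$, the state $x_{j+1}$ runs through an interval of length at least
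$l_j=\tmin b\,2^{-j}d_j^2$, again by \eqref{eq_scal}. That interval contains a
point at distance at least $l_j/(4(j+2))$ from each of the $j+2$ points
$0,x_0,\dots,x_j$. Choose $\lambda_j$ accordingly. Then
\[
\ln(1/d_{j+1})\le2\ln(1/d_j)+C(j+1),\qquad\text{so}\qquad
|x_j|\ge d_j\ge e^{-C2^j}.
\]
The assumed bound on $V(x_j)$ now forces
$\min\{\eref t_j,\ln(1/\bar w)\}\le C2^j$. Take $j=N(t)\ge1$, so that $t_j>t$.
Since $\ell\le\ln(1/\bar w)$, we obtain $\ln(2+\min\{t,\ell\})\le CN(t)$.
Finally, $\ln(2+t)\le\ln(2+\min\{t,\ell\})+t/\ell$. Together with
\eqref{eq_low1}, this proves the theorem. \qed

\end{document}
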